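# Sharp Rates for Locating a Poisson Pollution Source from Precise Readings at One Station

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point source in a river releases unit amounts of a chemical at the times of a Poisson process with intensity $\lambda$. One station reads the stationary concentration every $\Delta$ units of time. We determine how accurately $n$ exact readings locate the source, for almost every position of the source and the station and for $\lambda\Delta\ne1$. The optimal error is $\exp\{-(C+o(1))n^3\}$ if $\lambda\Delta<1$ and $\exp\{-(C'+o(1))\log^3n\}$ if $\lambda\Delta>1$, with explicit constants. One estimator attains both rates without knowing $\lambda$. We also find the optimal exponent under Gaussian measurement errors smaller than every power of $1/n$.

## 1. Introduction

This work concerns the limits of source detection in the pollution model of Liang, Xiong and Zhao [10]. The concentration of a chemical in the river $[0,1]$ solves
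$$\partial_tU=a\partial_x^2U+b\partial_xU-\alpha U+\dot N_{\lambda t}\,\delta_\beta(x)$$
with Neumann boundary conditions. Here $a,\alpha>0$ and $b$ are known, $N$ is a standard Poisson process, and $\beta\in(0,1)$ is the unknown location. Put $c=-b/(2a)$ and $\mu_0=\alpha$, and let $\psi_0$ be the normalized constant eigenfunction. For $j\ge1$ put
$$\mu_j=\alpha+a(c^2+j^2\pi^2),\qquad \psi_j(x)=\sqrt2\,e^{cx}\,\frac{j\pi\cos j\pi x-c\sin j\pi x}{\sqrt{c^2+j^2\pi^2}}.$$
As in the solution formula of [10], $\delta_\beta$ is taken relative to $e^{-2cx}dx$. We work with the stationary solution, whose value at the station $x_0$ is
$$U(t,x_0)=\sum_\tau g_\beta(t-\tau),\qquad g_\beta(t)=1_{\{t>0\}}\sum_{j\ge0}\omega_j(\beta)e^{-\mu_jt},\qquad \omega_j(\beta)=\psi_j(\beta)\psi_j(x_0).$$
The first sum runs over the release times, a Poisson process on $\mathbb R$ with intensity $\lambda$. The observations are
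$$Y_i=U(t_i,x_0)+\sigma_n\xi_i,\qquad t_i=i\Delta,\quad i=1,\dots,n,$$
where the $\xi_i$ are standard normal and independent of each other and of $N$.

In [10] the noise has variance one, and a moment estimator of $(\beta,\lambda)$ is shown to be consistent under an identifiability hypothesis. Its error has two causes: the instrument and the unobserved release times. We ask how large an error the second cause forces by itself. *If the instrument is exact, how well can the source be located?*

The answer depends on $\rho=\lambda\Delta$, the mean number of releases per reading. For $\rho>1$, let $\theta^*$ be the positive zero of $\Lambda(\theta)=\theta/\Delta-\lambda(1-e^{-\theta})$, and let $W=\int_0^{\theta^*}\sqrt{-\Lambda(\theta)}\,d\theta$. Define
$$H_n=\frac{a\pi^2(1-\rho)^2}{3\lambda}\,n^3\quad(\rho<1),\qquad\quad H_n=\frac{4a\pi^2}{27W^2}\,\log^3n\quad(\rho>1).$$
Call $x\in[0,1]$ *regular* if there is a $C$ with $|\psi_j(x)|\ge e^{-C(j+1)}$ for all $j$. Both endpoints are regular, and so is almost every point by the Borel–Cantelli lemma. For regular $x_0,\beta$ and $\rho\neq1$, we prove the following for every $\varepsilon>0$.

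- If $\sigma_n\le e^{-H_n}$, an estimator that does not use $\lambda$ has error at most $e^{-(1-\varepsilon)H_n}$ with probability tending to one (Theorem 4.4).
- Locations within $e^{-(1+\varepsilon)H_n}$ of $\beta$ are asymptotically indistinguishable from $\beta$, even if $\lambda$ is known and $\sigma_n=0$ (Theorem 5.2).

The mechanism is a queue. Each release adds an unknown and each reading adds an equation. A surplus of $Q$ readings eliminates the $Q$ slowest modes, and what remains decays at rate $\mu_Q\approx a\pi^2Q^2$. The exponent $H_n$ is the largest value of $\int\mu_Q\,dt$ over a busy period, to first order.

For point sources in rivers, El Badia, Ha-Duong and Hamdi [6] study the deterministic inverse problem. For Lévy-driven moving averages sampled at a fixed step, kernel parameters are usually estimated at polynomial rates; see Ljungdahl and Podolskij [11]. The closest precedent for faster rates has a single mode. Jongbloed, van der Meulen and van der Vaart [8] and Brockwell, Davis and Yang [2] estimate the decay rate of a positive Ornstein–Uhlenbeck process from ratios of readings. For compound Poisson input, one interval without a jump reveals that rate exactly. With infinitely many modes no finite gap clears the past, and we know of no earlier sharp rate in this setting.

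Several tools come from elsewhere. The interlacing of releases and readings is the Schoenberg–Whitney condition of total positivity [9], which also underlies the sampling theorems of Gröchenig, Romero and Stöckler [7]. Bass and Gröchenig [1] observed that Poisson holes destroy stable sampling. Lemma 3.1 belongs to the large deviation theory of busy periods; see Duffy and Meyn [5]. Lemma 4.1 is a quantitative Sard estimate in the manner of Yomdin and Comte [13]. Integration by parts in the jump times goes back to Carlen and Pardoux [3].

Section 2 estimates determinants of the kernel in terms of the queue, and Section 3 studies the queue. Section 4 constructs the estimator, and Section 5 proves its optimality.

## 2. Determinant estimates

Throughout, $x_0$ and $\beta$ are regular, $\rho\ne1$, and $n$ is large. Positive constants $C,c_0$ do not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. We write $g=g_\beta$.

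Given times $u_1\le\dots\le u_p$ and $s_1<\dots<s_p$ with $u_k\ne s_i$, define their *queue*
$$Q(t)=\#\{k:u_k\le t\}-\#\{i:s_i\le t\}=\#\{i:s_i>t\}-\#\{k:u_k>t\}.$$
Put $S(q)=\sum_{j<q}\mu_j$ for $q\ge0$ and $S(q)=\infty$ for $q<0$, and let $\mathcal E=\int S(Q(t))\,dt$. By convexity,
$$S(q')\ge S(q)+(q'-q)\mu_q,\qquad q\ge0,\ q'\in\mathbb Z.\tag{2.1}$$

**Lemma 2.1.** *Let $f_k(t)=1_{\{t>0\}}\sum_jb_{kj}e^{-\mu_jt}$ and $\|f_k\|^2=\sum_j(1+j)^2b_{kj}^2$. Then*
$$|\det(f_k(s_i-u_k))|\le2^pe^{-\mathcal E}\prod_k\|f_k\|.$$

**Proof.** If $Q(t)<0$, the rows with $s_i\le t$ are supported on too few columns, and the determinant vanishes. Suppose $Q\ge0$. In $\ell^2$ let $T_t=\operatorname{diag}(e^{-\mu_jt})$, $v_k=((1+j)b_{kj})_j$ and $e=(1/(1+j))_j$. Then $f_k(t)=\langle e,T_tv_k\rangle$ for $t>0$.

Start from the scalar $1$ in the exterior algebra of $\ell^2$. At time $u_k$ take the wedge product with $v_k$, and at time $s_i$ contract with $e$. Between these times apply the exterior power of the semigroup. Each contraction performs the Laplace expansion along the first remaining row, so the final scalar is the determinant up to sign. The three operations have norms at most $\|f_k\|$, $2$ and $e^{-tS(q)}$, where $q=Q$ is the current degree. ∎

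Fix a scale $L\in\{\log n,n\}$, and put
$$\eta=\Delta/\lceil L^4\rceil,\qquad r_0=L^{-1/4},\qquad E=L^{8/3}.$$
The intervals $(l\eta,(l+1)\eta]$ are called *cells*, and the points of $\Delta\mathbb Z$ are called *lattice times*.

A *pattern* consists of $p\le2L\log L$ cells $I_1\le\dots\le I_p$, with repetitions allowed, and lattice times $s_1<\dots<s_p$. We require that $s_i\ge\sup I_k+r_0$ whenever $s_i>\inf I_k$. The queue of a pattern is computed from the midpoints $u_k$ of its cells. Put
$$D(\tau)=\det(g'(s_i-\tau_k)),\qquad \tau\in\textstyle\prod_kI_k.$$

We use the Turán–Nazarov inequality [12]. If $f(t)=\sum_{j=1}^Mb_je^{z_jt}$ and $B$ is a subset of positive measure of an interval $I$, then
$$\sup_I|f|\le e^{|I|\max|\operatorname{Re}z_j|}\,(C|I|/|B|)^{M-1}\sup_B|f|.\tag{2.2}$$

**Theorem 2.2.** *The following hold uniformly over patterns.*

*(i) $|D(\tau)|\le e^{-\mathcal E+L^2}$. This remains true if some columns are replaced by $(e^{-\mu_j(s_i-s)})_i$, with $j\le L^2$ and $s<s_1$, and these columns are counted in the queue at time $s$.*

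*(ii) If $Q\ge0$ and $\tau$ is uniform on $\prod I_k$, then $\mathbb P(|D(\tau)|<e^{-\mathcal E-E})\le\exp(-L^{8/7})$.*

**Proof.** (i) Apply Lemma 2.1 with $u_k+\eta$ in place of $u_k$ and $f_k(t)=g'(t+u_k+\eta-\tau_k)$ for $t>0$. No $s_i$ is crossed by this shift, and $\mathcal E$ changes by at most $p\eta\mu_p=o(1)$. Every column has norm at most $L^C$.

(ii) Let $M=\lceil L^{3/2}\rceil$, and define $D_M$ like $D$ using only the modes $j<M$.

*Step 1: truncation.* Replace the columns one at a time. For the column containing the modes $j\ge M$, use the time $u_k+r_0/2$ in Lemma 2.1. Its norm is at most $L^Ce^{-\mu_Mr_0/3}$, and this shift changes $\mathcal E$ by at most $\mu_pr_0$. Hence
$$|D-D_M|\le\exp(-\mathcal E-c_0L^{11/4}).\tag{2.3}$$

*Step 2: a positive determinant.* Put $\zeta=\eta/(4p)$, $v_k=u_k+k\zeta$ and $e_j(t)=1_{\{t>0\}}e^{-\mu_jt}$. Let $\kappa=e_0*\dots*e_{p-1}$. For increasing vectors $x,y$ with no common coordinate, $\det(1_{\{x_i>y_k\}})$ is the indicator of $y_1<x_1<y_2<\dots<x_p$. The continuous Cauchy–Binet formula therefore gives
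$$\det(\kappa(s_i-v_k))=\int\exp\Big(-\sum_{j=0}^{p-1}\mu_j\sum_i(y_i^j-y_i^{j+1})\Big)\,dy^1\cdots dy^{p-1}.$$
Here $y^0=s$ and $y^p=v$, and the domain is given by $y_i^{j+1}<y_i^j<y_{i+1}^{j+1}$.

Consider the point $y_i^j=\max(v_i,s_{i-j})$, where $s_l=-\infty$ for $l\le0$. At this point $\sum_i(y^j_i-y^{j+1}_i)$ is the length of the set where the queue of $(v,s)$ exceeds $j$. So the integrand equals $e^{-\mathcal E+o(1)}$ there. The domain contains the cube
$$y_i^j\in\max(v_i,s_{i-j})+\frac{\zeta}{4p}\big(2i-j+p+(0,1)\big),\qquad1\le j\le p-1.$$
Indeed, $2i-j$ increases along each constraint, the offsets lie in $(0,\zeta)$, and $v_{i+1}-v_i$ and $s_i-v_i$ are at least $\zeta$. The exponent varies by $o(1)$ on this cube. Thus $\det(\kappa(s_i-v_k))\ge\exp(-\mathcal E-Cp^2\log L)$.

Now $\kappa=\sum_{j<p}d_je_j$, where $d_j=\prod_{i\ne j}(\mu_i-\mu_j)^{-1}$ satisfies $|d_j|\le C^p$. By multilinearity, one of the numbers $C_{\mathbf j}=\det(e_{j_k}(s_i-v_k))$ with $\mathbf j\in\{0,\dots,p-1\}^p$ satisfies
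$$|C_{\mathbf j}|\ge\exp(-\mathcal E-Cp^2\log L).$$

*Step 3: the supremum.* We have
$$D_M(\tau)=\sum_{\mathbf j\in\{0,\dots,M-1\}^p}C_{\mathbf j}\prod_k(-\mu_{j_k}\omega_{j_k})\,e^{\mu_{j_k}(\tau_k-v_k)}.$$
Evaluate at $\tau_k=v_k+lh$, where $0\le l<M$ and $h=\eta/(4M)$. The numbers $e^{\mu_jh}$, $j<M$, lie in $[1,e]$ and are $a\pi^2h$-separated. Lagrange interpolation in each variable bounds every coefficient by $(C/h)^{pM}\sup|D_M|$. Regularity gives $|\omega_j|\ge e^{-CM}$ for $j<M$. Since $pM\log L=o(E)$, we obtain $\sup|D_M|\ge e^{-\mathcal E-E/4}$.

*Step 4: small values.* Let $m_k$ be the supremum of $|D_M|$ over $\tau_{k+1},\dots,\tau_p$. Given $\tau_1,\dots,\tau_{k-1}$, fix the variables after the $k$th at a maximizer for $m_{k-1}$, in the closed box. This leaves an exponential sum in $\tau_k$ with $M$ terms and supremum $m_{k-1}$, whose modulus is at most $m_k$. Since $\mu_M\eta\le1$, (2.2) gives
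$$\mathbb P\big(\log(m_{k-1}/m_k)>u\mid\tau_1,\dots,\tau_{k-1}\big)\le Ce^{-u/M}.$$
Hence $\mathbb E(m_0/m_p)^{1/(2M)}\le C^p$, and
$$\mathbb P(m_p<m_0e^{-E/2})\le C^pe^{-E/(4M)}\le\exp(-L^{8/7}).$$
Combine this with Step 3 and (2.3). ∎

We shall also use polynomial approximation. Suppose a lattice time $s$ lies at least $r_0$ after a cell. As functions of $\tau$, both $g_\beta(s-\tau)$ and $\partial_\beta g_\beta(s-\tau)$ are analytic and bounded by $L^C$ within distance $r_0/2$ of the midpoint, uniformly in $\beta$. Their Taylor polynomials of degree $\lceil L^5\rceil$ therefore approximate them on the cell within $e^{-L^5}$ in $C^2$. A tilde will indicate this replacement.

## 3. The queue of spare readings

Unless stated otherwise, $L=n$ if $\rho<1$ and $L=\log n$ if $\rho>1$. Thus $H_n$ is a constant multiple of $L^3$. In all counts, releases are moved to the midpoints of their cells. Given the numbers of releases in the cells, their true positions are independent and uniform in those cells.

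A release is *late* if its cell meets some interval $(t_i-r_0,t_i]$. A lattice time $t_i$ is *clean* if no occupied cell meets $(t_i-r_0,t_i]$. In an interval of length $O(L)$, the number of late releases exceeds $\varepsilon L$ with probability at most $e^{-c_0L\log L}$. The same bound holds for the number of unclean times and for the largest cell count.

By Mogulskii's theorem [4, Chapter 5], the paths
$$u\mapsto u/\Delta-L^{-1}\#\{\text{releases in }(t_m-Lu,t_m]\}$$
satisfy a large deviation principle in the uniform norm on bounded intervals. The speed is $L$, and the good rate function is $\mathcal I(x)=\int\Lambda^*(\dot x)\,du$, where $\Lambda^*$ is the Legendre transform of $\Lambda$. By the preceding bounds, discarding late releases or unclean times changes neither this principle nor the law of large numbers.

Finally, put $\Xi(t)=\sum_{\tau\le t}e^{-\alpha(t-\tau)}$. This variable has all exponential moments, so with high probability
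$$\Xi(t_i)\le L^2\quad\text{for all }|i|\le n^2.\tag{3.1}$$

**Lemma 3.1.** *Let $\rho>1$ and $\Gamma=4/(27W^2)$. If $x\ge0$ on $[0,T]$, $x(0)=x(T)=0$ and $\mathcal I(x)<\infty$, then $\int_0^Tx^2\le\Gamma\,\mathcal I(x)^3$. Equality is attained for every positive value of $\mathcal I$.*

**Proof.** Let $h=\max x>0$ and $\nu=\max(-\Lambda)/h^2$. For $0\le y\le h$, let $\theta_-(y)\le\theta_+(y)$ solve $-\Lambda(\theta)=\nu y^2$. Then $\Lambda^*(\dot x)\ge\theta_\pm(x)\dot x+\nu x^2$. Use the plus sign before a maximum of $x$ and the minus sign after it. This gives
$$\mathcal I(x)\ge\int_0^h(\theta_+-\theta_-)\,dy+\nu\int x^2=\frac W{\sqrt\nu}+\nu\int x^2\ge3\Big(\frac{W^2}4\int x^2\Big)^{1/3}.$$

For equality, fix $\nu>0$ and let $\theta$ decrease from $\theta^*$ to $0$ according to $\dot\theta=-2\sqrt{-\nu\Lambda(\theta)}$. This takes finite time. The path $x=\sqrt{-\Lambda(\theta)/\nu}$ satisfies $\dot x=\Lambda'(\theta)$, $\int x^2=W/(2\nu^{3/2})$ and $\mathcal I(x)=3W/(2\sqrt\nu)$. ∎

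The next lemma will be used for the lower bound.

**Lemma 3.2.** *Fix $\varepsilon>0$. With high probability, for every $1\le i\le n$ there is a pattern with $Q\ge0$, determined by the cell counts, with the following properties. It consists of non-late releases after time $-n^2$ and consecutive lattice times including $t_i$, and*

*(i) no $t_l$ with $1\le l\le n$ lies in $(u_1,s_1)$;*

*(ii) $\int_{u_1}^{t_i}\mu_Q\,dt\le(1+\varepsilon)H_n$;*

*(iii) either $s_p\ge t_n$ or $\int_{t_i}^{s_p}\mu_Q\,dt\ge c_0L^3$.*

**Proof.** Note that $\mu_q=a\pi^2q^2+O(1)$.

Let $\rho<1$. Take the times $t_1,\dots,t_n$ and the last $n$ non-late releases before $t_n-\varepsilon'n$. By the law of large numbers, with high probability $Q\ge0$ and, uniformly on its support,
$$Q(t_n-u)=\min(u/\Delta,n)-\lambda(u-\varepsilon'n)_++o(n).$$
For $\varepsilon'=0$ the main term is a triangle with height $(1-\rho)n$ and base $n/\lambda$. Its square has integral $(1-\rho)^2n^3/(3\lambda)$. Thus (ii) holds for small $\varepsilon'$.

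Let $\rho>1$. Let $X$ be right-continuous, with a step $+1$ for each non-late release and $-1$ at each lattice time. Choose $K$ large. By Chernoff's bound, with high probability every subinterval of $[-t_n,2t_n]$ with length in $[KL/2,2KL]$ contains at most $CL$ releases, and $X$ increases by at least $L$ over it.

Let $u^*$ be the first minimum point of $X$ on $[t_i,t_i+KL]$. It is a lattice time. Put $s=\sup\{t<t_i:X(t)\le X(u^*)\}$, so that $t_i-KL\le s<t_i$. Take $X(s)-X(u^*)$ of the releases at $s$ and all non-late releases in $(s,t_i+KL]$. Take equally many consecutive lattice times, starting just after $s$.

Then $Q=X-X(u^*)\ge0$ on $[s,t_i+KL]$, and afterwards $Q$ decreases to zero. Property (i) is clear. Property (iii) holds because $Q\ge L$ on $[t_i+KL/2,t_i+KL]$.

Read backwards from $u^*$, the path $X-X(u^*)$ stays nonnegative until $s$ and is nonpositive just beyond it. Consider rescaled paths with such an excursion, of duration at most $2K$ and with $\int x^2\ge(1+\varepsilon/2)\Gamma$. By Lemma 3.1, $\mathcal I\ge(1+\varepsilon/2)^{1/3}$ on the closure of this set. For a fixed starting time, its probability is thus at most $n^{-1-c_0}$. A union bound over the $O(n)$ possible values of $u^*$ proves (ii). ∎

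For the estimator we need patterns that account for every release in an interval. A *window ending at $t_m$* consists of a lattice time $s\in[t_m-L\log L,t_m)$ and a pattern with $Q\ge0$ and $p\le L\log L$. Its cells lie in $(s,t_m]$, and its times lie in $(s,t_m]\cap\{t_1,\dots,t_m\}$. Its *level* is
$$A=\int_s^{t_m}\mu_Q\,dt.$$
At most $e^{L^2}$ windows end at $t_m$. A window is *realized* if its cells, with multiplicity, are those of the releases in $(s,t_m]$. Put $G=\lceil\log\log n\rceil$.

**Lemma 3.3.** *Fix $\varepsilon,\theta>0$. There is a rule, depending on the cell counts up to $t_m$, that assigns to each $m$ at most one realized window $w_m$, with*
$$(1-\varepsilon)H_n\le A\le(1-c_0)H_n.$$
*With high probability, the number of $m\le n-G-3$ that have a window and satisfy $\Xi(t_m)\le\theta$ is at least $c_0n$ if $\rho<1$, and at least $n^{c_0}$ if $\rho>1$.*

**Proof.** Let $X_m(t)$ be the number of clean times among $t_1,\dots,t_m$ in $(t,t_m]$, minus the number of releases in $(t,t_m]$. Suppose $X_m\ge0$ on $[s,t_m]$; it suffices to check this at lattice times. Then the $p$ releases in $(s,t_m]$ and the last $p$ clean times give a pattern with
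$$\max(0,X_m-X_m(s))\le Q\le X_m.$$
We specify $s$ below, and assign this pattern whenever it is a window with level in the required range. Let $\varepsilon'$ be small compared with $\varepsilon$.

Let $\rho<1$. For $m\ge(1-\varepsilon')n$, take $s$ nearest to $t_m-(1-\varepsilon')m/\lambda$. Uniformly in $m$, with high probability, $p=(1-\varepsilon')m+o(n)$ and $X_m>0$ on $[s,0]$. Also $Q(t_m-u)=\min(p,u/\Delta)-\lambda u+o(n)$. The level is therefore $(p/n)^3H_n+o(n^3)$.

Fix $r_1\in(0,\Delta)$ with $e^{-\lambda r_1}>\rho$. Let $B_m$ be the event that $\Xi(t_m)\le\theta$ and that, for every $l<m$,
$$\#\{l<i\le m:\text{no release in }(t_i-r_1,t_i]\}\ge\#\{\text{releases in }(t_l,t_m]\}.$$
The difference of the two sides is a random walk with positive drift. Requiring a long empty interval before $t_m$ shows that $\mathbb P(B_m)>0$. On $B_m$ we have $X_m\ge0$ on $[0,t_m]$. The ergodic theorem supplies $c_0n$ such indices.

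Let $\rho>1$. Let $x$ be an extremal path from Lemma 3.1 on $[0,T]$, with $\mathcal I(x)=1-\varepsilon'$. Take $h$ small compared with $\varepsilon'$, and $s$ nearest to $t_m-(h+T)L$. Require that the last $hL$ units of time contain no release. Require also that $X_m(t_m-L(h+u))/L$ stays within $h/(2\Delta)$ of $h/\Delta+x(u)$ back to time $s$.

This event has probability at least $n^{-\lambda h-1+\varepsilon'-o(1)}$. On it $X_m\ge0$, and the level is $((1-\varepsilon')^3+O(h))H_n$. There are at least $c_0n/L$ disjoint, hence independent, choices of $(s,t_m]$. So the event occurs at least $n^{c_0}$ times with high probability. By (3.1), the empty interval ensures $\Xi(t_m)\le\theta$. ∎

## 4. Statistical estimation

In this section $\sigma_n\le e^{-H_n}$. We condition on the noise and assume $\max_i|\sigma_n\xi_i|\le ne^{-H_n}$, which holds with high probability. We first show that a window confines the effect of all past releases to a short list of precise values. Later releases are then used to discard false locations.

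**Lemma 4.1.** *Let $\Psi:\mathbb R^N\to\mathbb R^d$, $N\ge d$, be polynomial of degree at most $k$, where $k\ge1$. Suppose all $d\times d$ minors of its Jacobian are bounded by $\mathfrak m$ on $[0,1]^N$. Then $\Psi([0,1]^N)$ has volume at most $(6k)^N\mathfrak m$.*

**Proof.** For an open face $F$ of the cube with $\dim F\ge d$, and $\ell\in\mathbb R^N$, put
$$\Sigma_F=\{(x,z)\in F\times\mathbb R^d:z^{\mathsf T}\partial_F\Psi(x)=\ell_F\}.$$
Here $\partial_F$ and $\ell_F$ refer to the free coordinates of $F$. By Sard's theorem we may choose $\ell$ so that each $\ell_F$ is a regular value. Then $\Sigma_F$ is a $d$-dimensional manifold.

Almost every $y$ in the image is a regular value of $\Psi$ on every face. Minimizing $\ell\cdot x$ on the fibre over such a $y$, Lagrange's rule shows that $y=\Psi(x)$ for some $(x,z)$ in some $\Sigma_F$. By the area formula, the volume is at most
$$\sum_F\int_{\Sigma_F}|d\Psi_1\wedge\dots\wedge d\Psi_d|\le\mathfrak m\sum_F\sum_{|I|=d}\int_{\Sigma_F}|dx_I|.$$
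Each last integral is the average, over $x_I\in[0,1]^d$, of the number of nondegenerate solutions of $\dim F$ equations of degree at most $k$. By Bézout's theorem it is at most $k^N$. There are at most $3^N$ faces and $2^N$ sets $I$. ∎

Let $w$ be a window ending at $t_m$, and put $\delta=e^{-A}$ and $Y_w=(Y_{s_i/\Delta})_{i\le p}$. Choose a *target* $s_{p+1}\in\{t_{m+G+2},t_{m+G+3}\}$. For $\tau\in\prod I_k$ and a sequence $x$ with $|x_j|\le L^3$, define
$$\Phi_{\beta'}(\tau,x)=\Big(\sum_kg_{\beta'}(s_i-\tau_k)+\sum_{j\ge0}x_je^{-\mu_j(s_i-s)}\Big)_{i\le p+1}.$$
The *prediction set* of $w$ and $\beta'$ for this target is
$$\mathcal Z=\{z:|(Y_w,z)-\Phi_{\beta'}(\tau,x)|_\infty\le\delta\text{ for some such }\tau,x\}.$$
Call it *short* if its Lebesgue measure is at most $\delta e^{2E}$. Since $\mathcal Z$ is a union of intervals of length $2\delta$, a short set is covered by $e^{2E}$ intervals of length $6\delta$.

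**Theorem 4.2.** *With high probability, the following holds for all windows $w_m$ of Lemma 3.3, both targets, and all $\beta'$ with $|\beta'-\beta|\le\exp(-L^{3.1})$. The prediction set is short and contains $\sum_{\tau\le t_m}g(s_{p+1}-\tau)$.*

**Proof.** Condition on the cell counts and on the releases up to time $s$. Those releases contribute $x_j=\omega_j\sum_{\tau\le s}e^{-\mu_j(s-\tau)}$, and $|x_j|\le L^3$ on (3.1).

Obtain $\tilde\Phi$ from $\Phi_\beta$ by Taylor replacement and by deleting the modes $x_j$ with $j>L^2$. The noise, $|\Phi_{\beta'}-\Phi_\beta|_\infty$ and $|\Phi_\beta-\tilde\Phi|_\infty$ are each at most $\delta/4$. This proves the containment. It also shows that $\mathcal Z$ lies in the section over $\tilde y$ of
$$\mathcal A=\operatorname{range}\tilde\Phi+[-2\delta,2\delta]^{p+1},$$
where $\tilde y$ consists of the first $p$ coordinates of $\tilde\Phi$ at the true $(\tau,x)$.

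The set $\mathcal A$ is the image of a cube of dimension $O(L^2)$ under a polynomial map of degree at most $\lceil L^5\rceil$. Consider a maximal minor of its Jacobian that uses $l$ columns from the last summand. It equals $\pm(4\delta)^l$ times a minor with $l$ rows deleted. Count rows and columns after time $t$. Because of the target row, the queue $Q'$ of this smaller minor satisfies
$$Q'\ge Q+1-l\quad\text{on }(s,t_m).$$
By (2.1), $\int S(Q')\ge\mathcal E+(1-l)A$. By Theorem 2.2(i), every maximal minor is therefore at most $e^{-\mathcal E-A+2L^2}$. The Taylor errors are negligible here because $\mathcal E=O(L^4)$. Lemma 4.1 gives
$$\operatorname{vol}\mathcal A\le\exp(-\mathcal E-A+CL^2\log L).$$

By Theorem 2.2(ii), the Jacobian determinant of $\tau\mapsto\tilde y$ has modulus at least $\frac12e^{-\mathcal E-E}$, outside an event of probability $\exp(-L^{8/7})$. By Bézout's theorem, each value has at most $\lceil L^5\rceil^p$ nondegenerate preimages. So the law of $\tilde y$, restricted to the complement of that event, has density at most $e^{\mathcal E+E+L^2}$.

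On this complement, the expected length of the section is at most $\delta\exp(E+CL^2\log L)$. It exceeds $\delta e^{2E}$ with probability at most $e^{-E/2}$. Since $L\ge\log n$, we can sum these probabilities over $m$. ∎

A release at time $t_{m+2}-r$ contributes to the two target readings the vector
$$\gamma_\beta(r)=\big(g_\beta(r+G\Delta),\,g_\beta(r+(G+1)\Delta)\big).$$

**Lemma 4.3.** *For all $\beta'\in[0,1]\setminus\{\beta\}$, $v\in\mathbb R^2$ and $\delta>0$,*
$$\big|\{r\in[0,2\Delta]:\operatorname{dist}(\gamma_\beta(r)+v,\ \gamma_{\beta'}([0,2\Delta]))\le\delta\}\big|\le e^{CG}\big(\delta/|\beta-\beta'|\big)^{1/2}.$$

**Proof.** Put $q_j=e^{-\mu_j\Delta}$. Apply the linear map that sends $q_0^G(1,q_0)$ and $q_1^G(1,q_1)$ to the standard basis. Its norm is at most $e^{CG}$. As $G\to\infty$, the image of $\gamma_{\beta'}(r)$ converges in $C^4([0,1]\times[-\Delta,3\Delta])$ to
$$\big(\omega_0e^{-\mu_0r},\ \omega_1(\beta')e^{-\mu_1r}\big).$$
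Here $\omega_0>0$ does not depend on $\beta'$. Fix a compact interval $B\subset(0,\infty)$ corresponding to $r\in[-\Delta/2,5\Delta/2]$ in the limit. Over $B$ the image curves are graphs of functions $\phi(\beta',x)$. These converge in $C^4$ to $\omega_1(\beta')(x/\omega_0)^\nu$, where $\nu=\mu_1/\mu_0>1$.

The derivative $\psi_1'$ is a nonzero multiple of $e^{cx}\sin\pi x$. So $\omega_1$ is strictly monotone and $\omega_1'(\beta)\ne0$, while $\omega_1(\beta)\ne0$ by regularity. In the limit, the map $\Theta=(\phi_x,\phi_{xx})$ is therefore a local diffeomorphism at each point $(\beta,x)$. It takes the value $\Theta(\beta,x)$ nowhere else, because the ratio of its coordinates determines $x$. By compactness and $C^4$ convergence, for large $G$,
$$|\Theta(\beta,x)-\Theta(\beta',x')|\ge c_0(|\beta-\beta'|+|x-x'|).$$

Let $(v_1,v_2)$ be the image of $v$, and put $d=|\beta-\beta'|+|v_1|$. On $B\cap(B-v_1)$ define
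$$f(x)=\phi(\beta,x)+v_2-\phi(\beta',x+v_1).$$
Then $|f'|+|f''|\ge c_0d$ and $|f''|+|f'''|\le Cd$. The domain thus splits into boundedly many intervals, on each of which $|f'|\ge c_0d/4$ or $|f''|\ge c_0d/4$. Consequently $|\{|f|\le u\}|\le C(u/d)^{1/2}$.

We may assume that $e^{CG}\delta$ is small, since otherwise the claim is trivial. Then every $r$ in the statement gives a point $x$ of the domain with $|f(x)|\le e^{CG}\delta$. The map $r\mapsto x$ is bi-Lipschitz, which proves the claim. ∎

We can now define the estimator. The heat kernel is positive, and $e^{\alpha t}g_{\beta'}(t)\to\omega_0$ uniformly in $\beta'$. Hence
$$C_*=\sup_{\beta',\,t\ge\Delta}\frac{g_{\beta'}(t+\Delta)}{g_{\beta'}(t)}<\infty,\qquad\theta_*=\frac12\min_{\beta',\,\Delta/2\le t\le\Delta}g_{\beta'}(t)>0.$$
Consider triples $(L,A_0,\beta')$ in which $L$ is *either* $\log n$ or $n$, $A_0\le L^4$ is a positive integer, and $\beta'\in[0,1]\cap\exp(-L^{3.1})\mathbb Z$. An index $m\le n-G-3$ *supports* the triple if both of the following hold.

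(a) $Y_{m+2}>C_*Y_{m+1}+\theta_*$.

(b) At scale $L$, some window ending at $t_m$ has level at least $A_0$ and two short prediction sets for $\beta'$. For some $z$ in their product and some $r'\in[0,2\Delta]$,
$$|(Y_{m+G+2},Y_{m+G+3})-z-\gamma_{\beta'}(r')|_\infty\le e^{-A_0}.$$

A triple is *accepted* if it is supported by $R=\lceil\sqrt L\rceil$ indices at mutual distances at least $G+3$. Let $\hat\beta_n$ be the location in an accepted triple that maximizes $A_0-L^{2.9}$. Break ties in a fixed order, and put $\hat\beta_n=1/2$ if no triple is accepted. This construction uses neither $\lambda$ nor $\sigma_n$.

**Theorem 4.4.** *Let $x_0$ and $\beta\in(0,1)$ be regular, let $\lambda\Delta\ne1$, and let $0\le\sigma_n\le e^{-H_n}$. For every $\varepsilon>0$,*
$$\mathbb P\big(|\hat\beta_n-\beta|\le e^{-(1-\varepsilon)H_n}\big)\to1.$$

**Proof.** (i) *False triples are rejected.* Fix a triple, at either scale, with $|\beta'-\beta|>\exp(-A_0+L^{2.9})$. Condition on the releases up to $t_m$. This fixes all prediction sets of windows ending at $t_m$.

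If $(t_m,t_{m+2})$ contains no release, then $U(t_{m+2},x_0)\le C_*U(t_{m+1},x_0)$, and (a) fails. Otherwise choose one release in this interval at random, and condition on all the others. Its age $r$ at time $t_{m+2}$ is uniform on $(0,2\Delta)$.

Condition (b) puts $\gamma_\beta(r)+v$ within $Ce^{-A_0}$ of $\gamma_{\beta'}([0,2\Delta])$, for one of at most $e^{L^2+4E}$ vectors $v$ that do not depend on $r$. By Lemma 4.3, the conditional probability that $m$ supports the triple is at most $\exp(-L^{2.9}/3)$.

Support by $m$ is determined by the releases up to $t_{m+G+3}$. Successive conditioning therefore bounds the probability of acceptance by $n^R\exp(-RL^{2.9}/3)$. There are at most $2L^4\exp(L^{3.1})$ triples at each scale, and $\log n\le L$. So with high probability every accepted triple satisfies
$$|\beta'-\beta|\le\exp(-A_0+L^{2.9}).\tag{4.1}$$

(ii) *A precise triple is accepted.* Return to the scale of Section 3. Let $A_0=\lfloor(1-\varepsilon/2)H_n\rfloor$, and let $\beta'$ be the grid point nearest to $\beta$. Apply Lemma 3.3 with $\varepsilon/2$. Choose $\theta$ so small that
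$$\theta\,C_*\sup_{t\ge\Delta}e^{\alpha t}g(t)\le\theta_*/2.$$

Call an index supplied by that lemma *successful* if $(t_m,t_{m+G+3}]$ contains exactly one release, and this release lies in $(t_{m+1},t_{m+1}+\Delta/2)$. Given the past, success has probability $\frac\rho2e^{-\rho(G+3)}\ge(\log n)^{-C}$. Select the supplied indices in increasing order, at distances at least $G+3$. The selected indices are stopping times, so the trials are independent. With high probability at least $R$ of them succeed.

A successful index satisfies (a) by the choice of $\theta$. It satisfies (b) by Theorem 4.2, taking for $z$ the true contribution of the past and $r'=r$. Our triple is thus accepted. Since $L^{2.9}=o(H_n)$, the theorem follows from (4.1) and the maximizing choice of $\hat\beta_n$. ∎

## 5. Optimality

We show that a small displacement of the source can be hidden by moving the releases. Call a release *movable* if it is non-late and its cell lies in $(-n^2,t_n]$. Let $\tau$ be the vector of movable releases. Let $F_\beta(\tau)\in\mathbb R^n$ be the vector of exact readings, and let $J_\beta=\partial_\tau F_\beta$.

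**Lemma 5.1.** *Fix $\varepsilon>0$ and put $\chi=e^{-(1+2\varepsilon)H_n}$. With high probability, $|J_\beta^{\mathsf T}v|\ge\chi|v|$ for all $v\in\mathbb R^n$.*

**Proof.** By Theorem 2.2(ii) and a union bound, with high probability all the patterns of Lemma 3.2 satisfy $|D|\ge e^{-\mathcal E-E}$.

Suppose $|v_i|=|v|_\infty=1$, and take the pattern for $i$. For each of its releases put $y_k=\sum_{l=1}^nv_lg'(t_l-\tau_k)$. Up to sign, $y_k$ is a coordinate of $J_\beta^{\mathsf T}v$ or is zero. Replace the row of $t_i$ in $D$ by $y$ and expand. By Lemma 3.2(i),
$$|D|\le\sum_k|y_k|\,|D_{ik}|+\sum_{s_p<t_l\le t_n}|D^{(l)}|.$$
Here $D_{ik}$ is a cofactor, and $D^{(l)}$ has the row of $t_l$ in place of the row of $t_i$.

The queue of $D_{ik}$ is at least $Q-1_{[u_1,t_i)}$, and the queue of $D^{(l)}$ is $Q+1_{[t_i,t_l)}$. Apply (2.1), Theorem 2.2(i) and Lemma 3.2(ii)–(iii). We obtain
$$1\le e^{2E}\big(p\,|J_\beta^{\mathsf T}v|\,e^{(1+\varepsilon)H_n}+ne^{-c_0L^3}\big).$$
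The claim follows because $E=o(L^3)$ and $|v|\le\sqrt n$. ∎

Let $\mathbb P^n_\beta$ denote the law of $(Y_1,\dots,Y_n)$, with $\lambda$ fixed.

**Theorem 5.2.** *Let $x_0$ be regular, let $\lambda\Delta\ne1$, and let $\sigma_n\ge0$ be arbitrary. For every regular $\beta\in(0,1)$ and every $\varepsilon>0$,*
$$\sup_{|\beta'-\beta|\le e^{-(1+\varepsilon)H_n}}\|\mathbb P^n_{\beta'}-\mathbb P^n_\beta\|_{TV}\to0.\tag{5.1}$$
*Consequently every sequence of estimators $\check\beta_n$, even one that uses $\lambda$, satisfies*
$$\int_0^1\mathbb P^n_\beta\big(|\check\beta_n-\beta|\le e^{-(1+\varepsilon)H_n}\big)\,d\beta\to0.\tag{5.2}$$

**Proof.** Adding noise cannot increase total variation, so let $\sigma_n=0$. We prove (5.1) with $3\varepsilon$ in place of $\varepsilon$.

Condition on the cell counts and on the positions of the releases that are not movable. The law of these data does not depend on $\beta$. Given them, $\tau$ is uniform on a box of side $\eta$. With high probability the box has dimension at most $n^3$, (3.1) holds, and no release falls within $n^{-2}$ before a reading. The eigenfunction expansion then bounds $\partial_{\beta'}F_{\beta'}$, $J_{\beta'}$ and their first derivatives in $\tau$, as well as $\partial_{\beta'}J_{\beta'}$, by $n^C$. These bounds hold on the whole box, uniformly in $\beta'$.

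Let $\mathcal G$ be the part of the box where $\tilde J_\beta\tilde J_\beta^{\mathsf T}-\frac14\chi^2\,\mathrm{Id}$ is positive definite. By Lemma 5.1, $\tau\in\mathcal G$ with high probability. If $|\beta'-\beta|\le e^{-(1+3\varepsilon)H_n}$, the smallest singular values of $J_{\beta'}$ and $\tilde J_{\beta'}$ are at least $\chi/4$ on $\mathcal G$. There we may define
$$V=J_{\beta'}^{\mathsf T}(J_{\beta'}J_{\beta'}^{\mathsf T})^{-1}\partial_{\beta'}F_{\beta'},\qquad |V|\le n^C/\chi.$$
Define $\tilde V$ in the same way from the Taylor polynomials. On $\mathcal G$, the difference $V-\tilde V$ and its first derivatives are at most $n^C\chi^{-C}e^{-L^5}\le1$.

Consider a line parallel to the $k$th axis. Its intersection with $\mathcal G$ has at most $n^C$ components. Indeed, their endpoints inside the box are zeros of a nonzero polynomial of degree at most $2n\lceil L^5\rceil$. On this line $\tilde V_k$ is a rational function of degree at most $n^C$, so it has at most $n^C$ intervals of monotonicity. Therefore $1_{\mathcal G}V_k$, extended by zero, has total variation at most $n^C/\chi$ along the line.

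Let $f$ be smooth with $|f|\le1$. Since $J_{\beta'}V=\partial_{\beta'}F_{\beta'}$, integration by parts along these lines gives
$$\Big|\frac d{d\beta'}\mathbb E\big[1_{\mathcal G}f(F_{\beta'})\big]\Big|=\Big|\sum_k\mathbb E\big[1_{\mathcal G}V_k\,\partial_k(f\circ F_{\beta'})\big]\Big|\le\frac{n^C}\chi.$$
Integrate in $\beta'$ and average over the conditioning. The total variation distance is at most $o(1)+n^Ce^{-\varepsilon H_n}$, which proves (5.1).

For (5.2), put $d=e^{-(1+\varepsilon)H_n}$ and $h=e^{-(1+\varepsilon/2)H_n}$. Shift the variable of integration by $u\in[0,h]$. By (5.1) and dominated convergence, the integral in (5.2) equals
$$\int_0^{1-h}\mathbb P^n_\beta(|\check\beta_n-\beta-u|\le d)\,d\beta+o(1),$$
uniformly in $u$. Its average over $u$ is at most $2d/h+o(1)$, which tends to zero. ∎

Finally, we compare the two causes of error.

**Corollary 5.3.** *Let $x_0$ be regular, let $\lambda\Delta\ne1$, and suppose $\log(1/\sigma_n)/\log n\to\infty$. Put $H_n^*=\min\{H_n,\log(1/\sigma_n)\}$. Then (5.1) and (5.2) hold with $H_n^*$ in place of $H_n$. For every regular $\beta\in(0,1)$ and $\varepsilon>0$, an estimator that uses $\lambda$ and $\sigma_n$ has error at most $e^{-(1-\varepsilon)H_n^*}$ with high probability.*

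**Proof.** Let $n'\le n$ be the largest integer with $H_{n'}\le H_n^*$. Then $H_{n'}\sim H_n^*$ and $\sigma_n\le e^{-H_{n'}}$. Apply Theorem 4.4 to the first $n'$ readings.

For the converse, condition on all releases. The two laws are then Gaussian, and with high probability their means differ by at most $n^C|\beta'-\beta|$. Their distance is thus at most $o(1)+n^C|\beta'-\beta|/\sigma_n$. Use this bound when $H_n^*<H_n$, and (5.1) otherwise. The analogue of (5.2) follows as before. ∎

## 6. Concluding remarks

For almost every position of the source and the station, unobserved release times limit the accuracy of exact readings only on a scale smaller than every power of $1/n$. When $\lambda\Delta<1$, the whole record forms essentially one busy period, and the number of recoverable digits grows like $n^3$. When $\lambda\Delta>1$, the leading order comes from rare stretches of length comparable to $\log n$ in which readings outnumber releases, and the number of digits grows like $\log^3n$.

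The critical case $\lambda\Delta=1$ is not covered. There the queue has height of order $\sqrt n$, which suggests an exponent of order $n^2$ with a random factor. The error term in Theorem 2.2 is too large to prove this. The estimator of Section 4 searches over a very large family of windows, and we make no claim that it can be computed efficiently.
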